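\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=2.3cm,right=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{How Soft Must a Domain Decomposition Be? A square-root law for gated networks on the Helmholtz equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much the soft domain decomposition of the augmented physics-informed neural network (APINN) can gain over the hard decomposition of the extended PINN (XPINN) in approximating solutions of the homogeneous Helmholtz equation. At wavenumber $\kappa$ in dimension $d\ge2$, a single network needs about $D=\kappa^{d-1}$ parameters. Suppose that the work is divided among $m\le D$ sub-nets of equal size, with $k$ of them active at an average point. We prove that the optimal total number of parameters is $D\max\{1,(m/k^2)^{1/d}\}$, up to logarithmic factors. A hard decomposition therefore inflates the model by $m^{1/d}$, and the inflation disappears when the overlap reaches about $\sqrt m$. The lower bound allows subdomains of any shape, a trainable gate and a shared network. It assumes that the model depends on its parameters with at most quasi-polynomial sensitivity, that the gate and shared network are too small to solve the problem alone, and that the squared norms of the gated terms have a bounded sum. The last condition is automatic for XPINN, and for sparse gates we also prove a weaker bound without it. The matching construction uses a fixed smooth gate whose subdomains are thin crossing beams. Furthermore, if the sub-nets are truncated to the size of the solution, as in the existing APINN theory, then no gate covered by the lower bound improves on XPINN by more than logarithmic factors. The main tool is the Fourier restriction theorem for orthonormal systems of Frank and Sabin.
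\end{abstract}

\section{Introduction}
The physics-informed neural network (PINN) \cite{raissi} represents the solution of a partial differential equation by one network. The extended PINN (XPINN) \cite{xpinn} cuts the domain into pieces and assigns a smaller network to each piece. The augmented PINN (APINN) of Hu, Jagtap, Karniadakis and Kawaguchi \cite{apinn} replaces the cut by a gate, which forms a weighted average of the sub-nets at every point. Hu et al.\ prove generalization bounds that favor APINN provided the gate splits the solution into simpler parts. Their bounds do not say how much simpler the parts can be. They also observe that four sub-nets can do worse than two at about the same parameter count, note that APINN can be more expensive to parallelize because its sub-nets share data and parameters, and suggest designing an optimal decomposition for a given equation.

In this paper, we solve this design problem for the homogeneous Helmholtz equation at high wavenumber $\kappa$, with the parameter count as the objective. Let $D=\kappa^{d-1}$, and consider $m\le D$ sub-nets with $P$ parameters each, of which $k$ are active at an average point. Up to logarithmic factors, the smallest total size is
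\begin{equation}\label{eq:law}
mP\;\asymp\;D\,\max\Big\{1,\Big(\frac{m}{k^2}\Big)^{1/d}\Big\}.
\end{equation}
The lower bound has three hypotheses. The dependence on the parameters must be moderate, as it is for tanh networks with polynomial width and weights and logarithmic depth. The gate and shared network must have fewer than about $D$ trainable parameters, since otherwise they could represent the solution themselves. Finally, the gated terms must have bounded total energy, which excludes large terms that cancel each other.

The law \eqref{eq:law} shows that softness gives a polynomial gain, and it measures how much data sharing this gain requires. An XPINN sub-net sees on average a fraction $1/m$ of the domain, and an APINN sub-net sees all of it. A fraction of about $m^{-1/2}$ is necessary and sufficient for the total size to stay at $D$. In the plane, the resulting model evaluates as few sub-net parameters per collocation point as the best XPINN with $m$ equal sub-nets, while being $\sqrt m$ times smaller, again up to logarithms.

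Under the same hypotheses, blurring the interfaces of a slab or box partition cannot reach this optimum. Our gate instead uses long thin subdomains that cross each other in many directions. All results concern what the models can represent. We do not analyze training.

\section{Related Work}
XPINN \cite{xpinn} couples its sub-nets by interface losses, while the finite basis PINN \cite{fbpinn} and its multilevel version \cite{multilevel} use overlapping windows. Learned decompositions after APINN include \cite{helfert,latent}. The analyses in \cite{hu2022,apinn} are upper bounds on generalization error. Statistical comparisons of dense and sparse mixtures of experts are given in \cite{ghosh,nguyen}. We are not aware of an earlier lower bound that relates sub-net size to overlap for the solutions of a PDE, with subdomains of unrestricted shape.

For the Helmholtz equation, gluing plane waves by a partition of unity goes back to Melenk and Babu\v{s}ka \cite{pum}. Approximation estimates for plane waves are in \cite{mhp}, and networks built from them are in \cite{pwnn}. The count $\kappa^{d-1}$ on a single regular domain is classical, and related lower bounds for Green's functions are proved in \cite{ez}. These results account for the two ends of \eqref{eq:law}, namely one global expansion and one expansion per cube. Gaussian coherent states give spaces of dimension about $\kappa^{d-1/2}$ for the harder problem of scattering with variable coefficients \cite{cdi}. Our upper bound uses established ideas: the directional splitting of \cite{ey}, and the interpolation of a demodulated phase from the butterfly algorithm \cite{cdy}. The contribution here is to turn them into a gate and to prove that the resulting trade-off cannot be improved by any other choice of subdomains or sub-nets, under the hypotheses above.

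The analytic input to the sharp lower bound is a theorem of Frank and Sabin \cite{fs}, and our beams are enlarged versions of Knapp's example for the restriction problem. Bounded energy is an $L^2$ analogue of the stable decomposition condition in Schwarz theory \cite{tw}. Spectral lower bounds under a restriction on cancellation have a precedent in range searching \cite{chazelle}. Our bound without the energy condition adapts the cell sampling method from the theory of data structures \cite{siegel,larsen}.

\section{Problem Definition and Background}
\subsection{Problem Definition}
Let $d\ge2$ and $\Omega=[-1,1]^d$, with uniform probability measure $\mu$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. Positive constants $c,C$ depend only on $d$ and may change from line to line. For $\kappa\ge2$ we consider
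\begin{equation}\label{eq:pde}
\Delta u+\kappa^2u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .
\end{equation}
Put $D=\kappa^{d-1}$ and let $\Sph$ be the unit sphere of $\R^d$. The targets are the real Herglotz waves
\begin{equation}
\cU=\big\{\re\cH\varphi:\ \|\varphi\|_{L^2(\Sph)}\le1\big\},\qquad
\cH\varphi(x)=\sqrt D\int_{\Sph}e^{\ii\kappa\omega\cdot x}\varphi(\omega)\,d\omega .
\end{equation}
Each $u\in\cU$ solves \eqref{eq:pde} with its own boundary values. The factor $\sqrt D$ makes $\sup_{u\in\cU}\|u\|$ of order one (Lemma \ref{lem:wave}).

\subsection{XPINN and APINN}
An APINN \cite{apinn} is a function
\begin{equation}
u_\theta(x)=\sum_{j=1}^mG_j(x)F_j(x),\qquad F_j=E_j\circ h,\qquad G_j\ge0,\qquad\sum_{j=1}^mG_j=1,
\end{equation}
with a measurable gate $G$, a shared network $h$ and sub-nets $E_j$. We write $\theta=(\theta_0,\theta_1,\dots,\theta_m)$. Here $\theta_0$ contains the $P_0\ge0$ trainable parameters of $G$ and $h$, and $\theta_j$ contains the $P_j\ge1$ trainable parameters of $E_j$. The $j$-th subdomain is $\Omega_j=\{x\in\Omega:G_j(x)>0\}$. The output of an XPINN is the case of a \emph{hard} gate, one with values in $\{0,1\}$, and PINN is the case $m=1$.

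\section{The Beam Gate}\label{sec:beam}
\subsection{Parameterization of the Beam Gate}
Fix integers $1\le k\le m$, and set
\begin{equation}
\bar k=\min\{k,\sqrt m\},\qquad s=\big\lceil\bar k^{1/(d-1)}\big\rceil,\qquad t=\big\lceil(m/\bar k^2)^{1/d}\big\rceil .
\end{equation}
Divide each face of the cube $[-1,1]^d$ into $s^{d-1}$ congruent cubes and project them radially onto $\Sph$. This gives $k_0=2ds^{d-1}$ patches $\tau$ of directions. Let $\omega_\tau$ be the projection of the center of the corresponding cube, complete it to an orthonormal basis $v_1,\dots,v_{d-1},\omega_\tau$, and put
\[
y_\tau(x)=(st\,v_1\cdot x,\ \dots,\ st\,v_{d-1}\cdot x,\ t\,\omega_\tau\cdot x).
\]
For $n\in\mathbb Z^d$, the \emph{beam} $Q_{\tau,n}=\{x:|y_\tau(x)-n|_\infty\le1\}$ has length $2/t$ along $\omega_\tau$ and width $2/(st)$. We keep the beams that meet $\Omega$. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{n\in\mathbb Z}\chi(\cdot-n)=1$, and define
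\begin{equation}\label{eq:gate}
G_{\tau,n}(x)=\frac{\chi_{\tau,n}(x)}{k_0},\qquad\chi_{\tau,n}(x)=\prod_{i=1}^d\chi\big(y_\tau(x)_i-n_i\big).
\end{equation}
For each $\tau$ we have $\sum_n\chi_{\tau,n}=1$ on $\Omega$, so \eqref{eq:gate} is a gate. It has at most $Ck_0(st)^{d-1}t\le Cm$ outputs, and at most $2^dk_0\le C\bar k$ of them are nonzero at any point. It is given in closed form and does not depend on $\kappa$ or on the solution.

\subsection{Explanation of the Beam Gate}
A solution is a superposition of rays. On a cube of side $r$ it has about $(\kappa r)^{d-1}$ degrees of freedom, one for each distinguishable ray through the cube. In a partition into $m$ cubes, a ray meets about $m^{1/d}$ cubes, and each of their sub-nets stores that ray again. The beam gate gives a sub-net only the rays that run along its beam. Every ray is then stored about $t$ times, and $t=1$ once $k\ge\sqrt m$.

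\section{Theoretical Analysis}
\subsection{Preliminaries}
Put $q=(d+1)/2$. We measure the softness of the gate by its \emph{mean overlap} and its \emph{effective overlap},
\begin{equation}
k(\theta)=\sum_{j=1}^m\mu(\Omega_j),\qquad k_{\rm eff}(\theta)=\Big(\sum_{j=1}^m\int G_j^q\,d\mu\Big)^{-1/(q-1)} .
\end{equation}
Both are at least $1$, and both equal $k$ when every point gives weight $1/k$ to $k$ sub-nets. The second remains informative for softmax gates, which never vanish. We measure the size of the terms by the \emph{energy} and the \emph{mean square amplitude},
\begin{equation}
S(\theta)=\sum_{j=1}^m\|G_jF_j\|^2,\qquad A(\theta)=\sum_{j=1}^m\int G_jF_j^2\,d\mu .
\end{equation}
We always have $S(\theta)\le A(\theta)\le\max_j\sup_\Omega F_j^2$. For a hard gate, $S(\theta)=A(\theta)=\|u_\theta\|^2$. The sizes of the sub-nets enter through
\begin{equation}
P=\max_{j\ge1}P_j,\qquad\cP=\Big(\sum_{j=1}^mP_j^{d/(d-1)}\Big)^{(d-1)/d}\le m^{(d-1)/d}P .
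\end{equation}
The lower bounds use the following assumption on the architecture.

\begin{assumption}\label{ass}
(Bounded sensitivity). There is $\Lambda\ge2$ such that each $\theta_j$ ranges over a set $\Theta_j\subset[-\Lambda,\Lambda]^{P_j}$, and for all $\theta,\theta'\in\prod_j\Theta_j$ and $1\le j\le m$,
\[
\sup_\Omega|F_j(\cdot;\theta)|\le\Lambda,\qquad
\sup_\Omega|F_j(\cdot;\theta)-F_j(\cdot;\theta')|\le\Lambda|\theta-\theta'|_\infty,\qquad
\|G_j(\cdot;\theta_0)-G_j(\cdot;\theta_0')\|_1\le\Lambda|\theta_0-\theta_0'|_\infty .
\]
We write $\ell=\log(\Lambda m\kappa)$.
\end{assumption}

For tanh or sine networks of depth $L$, whose widths and weights are at most $W\ge d$, with a softmax gate, the chain rule gives $\log\Lambda\le CL\log W$. The condition on the gate holds for every fixed gate. It also holds for every gate whose parameters lie on a grid of spacing at least $1/\Lambda$, so trainable hard and top-$k$ gates in finite precision are included. Frozen parameters are not counted.

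\begin{definition}
A set $\Theta\subset\prod_j\Theta_j$ \emph{resolves} $\cU$ if, for every $u\in\cU$ with $\sup_\Omega|u|\le C_1\sqrt{\log\kappa}$, some $\theta\in\Theta$ satisfies $\|u-u_\theta\|\le\varepsilon_0$.
\end{definition}

The constants $\varepsilon_0$ and $C_1$, and the constants $c_0$ and $\kappa_0$ below, are positive, depend only on $d$, and are fixed in Appendix \ref{app:prelim}. Resolving $\cU$ requires only a fixed accuracy in $L^2$. The lower bounds therefore apply to every loss function and every training method.

\subsection{Upper Bound with a Non-Trainable Gate}
\begin{theorem}\label{thm:upper}
Let $\kappa\ge2$, $1\le k\le m$ and $0<\varepsilon<1/2$. Use the gate \eqref{eq:gate}, which has at most $Cm$ outputs and at most $C\bar k$ active outputs at each point, and let $h$ be the identity. There are sine networks with one frozen hidden layer, each with at most
\begin{equation}\label{eq:upper}
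C\,\frac Dm\max\Big\{1,\Big(\frac m{k^2}\Big)^{1/d}\Big\}+C\log^{d-1}\frac{\kappa m}{\varepsilon}
\end{equation}
neurons, that serve as sub-nets in the following sense. For every $u\in\cU$, some choice $\theta$ of the output weights gives
\[
\|u-u_\theta\|_{C^2(\Omega)}\le\varepsilon/\kappa^2,\qquad S(\theta)\le C,\qquad A(\theta)\le C\bar k,\qquad k_{\rm eff}(\theta)\ge\bar k .
\]
The same holds with tanh sub-nets of depth at most $C\log(\kappa m/\varepsilon)$, whose number of nonzero weights is at most \eqref{eq:upper} times $C\log(\kappa m/\varepsilon)$. In both cases all weights are at most $(\kappa m/\varepsilon)^C$. For $k=1$, the size \eqref{eq:upper} is also attained by a hard partition into at most $Cm$ cubes, with the same error bound on each cube.
\end{theorem}
In particular, the PINN loss of the beam model for \eqref{eq:pde} is at most $C\varepsilon^2$ on every set of collocation points.

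\medskip\noindent
Intuition: After the carrier $e^{\ii\kappa\omega_\tau\cdot x}$ is removed, a plane wave with direction in $\tau$ changes its phase by only $C\kappa/(s^2t)$ across a beam. So about $(\kappa/(s^2t))^{d-1}$ fixed directions can stand in for all directions in $\tau$.

\subsection{Lower Bound with a Trainable Gate}
\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold, let $\kappa\ge\kappa_0$ and $\ell P_0\le c_0D$, and suppose that $\Theta$ resolves $\cU$. Let $k,S,A\ge1$.
\begin{enumerate}
\item[(a)] We have $\ell\sum_{j=1}^mP_j\ge cD$.
\item[(b)] If $k(\theta)\le k$ and $S(\theta)\le S$ on $\Theta$, then
\[
\ell\,\cP\ge\frac{cD}{(S^{d+1}k^2)^{1/d}},\qquad\text{and hence}\qquad
mP\ge\frac{cD}{\ell\,S^{1+1/d}}\Big(\frac m{k^2}\Big)^{1/d}.
\]
\item[(c)] If $k_{\rm eff}(\theta)\ge k$ and $A(\theta)\le A$ on $\Theta$, then
\[
\ell\,\cP\ge cD\Big(\frac{k^{d-1}}{A^{d+1}}\Big)^{1/d}.
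\]
\item[(d)] If the gate is hard on $\Theta$, then $\ell\,\cP\ge cD$, and hence $mP\ge cDm^{1/d}/\ell$.
\end{enumerate}
\end{theorem}
\noindent
Intuition: We test the model on a random solution. A sub-net described by $b$ bits can correlate with it only about as much as the $b$ leading principal components on its subdomain. The restriction theorem bounds these components by the volume of the subdomain, whatever its shape. Summing over the sub-nets gives the result. A gate and shared network with few parameters do not help, because the best correlation is sharply concentrated.

\subsection{Explaining the Gain of APINN via Theorems \ref{thm:upper} and \ref{thm:lower}}
In this discussion the sub-nets have equal size, $m\le D$, the hypotheses of Theorem \ref{thm:lower} hold with $\ell$ polylogarithmic in $\kappa$, and logarithmic factors are suppressed.

For bounded energy, parts (a) and (b) match \eqref{eq:upper} for every $k$, which proves \eqref{eq:law}. By (a) and (d), the largest possible gain of a soft gate over the best hard gate is the factor $m^{1/d}$, and the beam gate attains it. For $d=2$, part (b) reads $kP\gtrsim D/\sqrt m$. The left side is the number of sub-net parameters evaluated at an average point. The beam gate with $k=\sqrt m$ thus minimizes this cost and the total size at the same time.

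Part (c) applies to dense softmax gates. The generalization analysis in \cite{apinn} works with networks truncated to the range of the target. Here that means $A\le C_1^2\log\kappa$, and (c) with $k=1$ gives $mP\gtrsim Dm^{1/d}$. \emph{Under this truncation, no gate is more parameter efficient than a hard partition into cubes.} A gain requires sub-nets that are larger than the solution they average to. In Theorem \ref{thm:upper} their root mean square amplitude is at most $C\sqrt{\bar k}$, and with $A=C\bar k$ and $k=\bar k$, part (c) again matches \eqref{eq:upper}.

\subsection{Lower Bounds for Slabs and Boxes}
In the experiments of \cite{apinn}, each gate is pretrained on a constant or on a function of one coordinate. The next theorem treats gates that keep this form, as well as box-shaped windows.
\begin{theorem}\label{thm:shape}
Assume the hypotheses of Theorem \ref{thm:lower}.
\begin{enumerate}
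\item[(a)] If, on $\Theta$, the gate depends only on $x_1$ and $A(\theta)\le A$, then $\ell P\ge cD/A$.
\item[(b)] Suppose that, for each $\theta\in\Theta$, we have $S(\theta)\le S$ and $\Omega_j\subset I_j\times[-1,1]^{d-1}$ for intervals $I_j$ of total length at most $w$. Then $\ell P\ge cD/(Sw)$.
\end{enumerate}
\end{theorem}
By (a), with slabs and bounded sub-nets, the sub-net size stays at that of a whole PINN however many slabs are used. In (b), subdomains of diameter at most $C(k/m)^{1/d}$ have $w\le Cm(k/m)^{1/d}$. This is the diameter of $m$ equal boxes with overlap $k$. Such boxes give $mP\gtrsim D(m/k)^{1/d}$ for bounded energy, so they need overlap about $m$ to achieve what beams achieve with overlap $\sqrt m$.

\subsection{A Lower Bound without the Energy Condition}
A gate with bounded overlap inflates the model by a power of $m$ even when cancellation is unrestricted.
\begin{theorem}\label{thm:free}
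Assume the hypotheses of Theorem \ref{thm:lower}. Suppose that, on $\Theta$, at most $k\le\sqrt m$ outputs of the gate are nonzero at each point. Then, with no condition on $S(\theta)$ or $A(\theta)$,
\[
mP\ge\frac{cD}{\ell}\Big(\frac m{k^2}\Big)^{1/(dk+1)} .
\]
\end{theorem}
\noindent
Intuition: Keep a small random fraction of the sub-nets. They determine the output on a small set. This set is scattered widely enough to see a constant fraction of the $D$ degrees of freedom, so the sub-nets that were kept must already hold about $D$ parameters.

\section{Summary}
In this paper, we have found the optimal trade-off between the number, the size and the overlap of the sub-nets of an APINN with bounded energy, for high-frequency Helmholtz solutions. Table \ref{tab} collects the bounds.

\begin{table}[h]
\centering
\caption{Lower bounds on the total size of $m\le D$ equal sub-nets, under the hypotheses of Theorem \ref{thm:lower} and up to logarithmic factors. The first row is attained by cubes and the fifth by beams.}
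\label{tab}
\begin{tabular}{llll}
\toprule
Gate & Condition on the terms & Total size & Theorem\\
\midrule
hard, any shapes & none & $Dm^{1/d}$ & \ref{thm:lower}(d)\\
arbitrary & bounded amplitude & $Dm^{1/d}$ & \ref{thm:lower}(c)\\
function of one coordinate & bounded amplitude & $Dm$ & \ref{thm:shape}(a)\\
equal boxes, overlap $k$ & bounded energy & $D(m/k)^{1/d}$ & \ref{thm:shape}(b)\\
any shapes, mean overlap $k$ & bounded energy & $D\max\{1,(m/k^2)^{1/d}\}$ & \ref{thm:lower}(a,b)\\
at most $k\le\sqrt m$ active outputs & none & $D(m/k^2)^{1/(dk+1)}$ & \ref{thm:free}\\
\bottomrule
\end{tabular}
\end{table}

\noindent The following questions remain open.
\begin{itemize}
\item We do not know whether \eqref{eq:law} holds without the energy condition when $k>1$. Theorem \ref{thm:free} gives a smaller exponent.
\item Our gate is an explicit partition of unity. We have not shown that training a gate network finds it, or that training the sub-nets converges quickly.
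\item The results assume constant coefficients and no source term. With variable coefficients the beams would presumably have to follow curved rays.
\end{itemize}

\appendix
\section{Proof}
\subsection{Preliminary}\label{app:prelim}
We use four published results.
\begin{enumerate}
\item[(F1)] \cite[Theorem 2, with $q=(d+1)/2$]{fs}. Let $\mathcal E\varphi(y)=\int_\Sph e^{\ii\omega\cdot y}\varphi(\omega)\,d\omega$ and $0\le V\in L^q(\R^d)$. The eigenvalues of $\sqrt V\mathcal E\mathcal E^*\sqrt V$, and hence those of $\mathcal E^*V\mathcal E$, have $\ell^{d+1}$ norm at most $C\|V\|_{L^q(\R^d)}$.
\item[(F2)] \cite[Chapter VIII]{stein}. We have $|\int_\Sph e^{\ii\omega\cdot y}d\omega|\le C|y|^{-(d-1)/2}$.
\item[(F3)] \cite[Theorems 3.20 and 5.6]{blm}. An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le L^2$ and $\Pr(f\ge\E f+r)\le e^{-r^2/(2L^2)}$ for $r>0$.
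\item[(F4)] \cite[Theorems 8.2 and 15.2]{tref}. Interpolation at $\nu\ge2$ Chebyshev points of $[-1,1]$ has Lebesgue constant at most $\nu$. If a function is analytic and bounded by $M$ in the Bernstein ellipse of parameter $\rho>1$, the uniform error is at most $4M\rho^{1-\nu}/(\rho-1)$.
\end{enumerate}

We now define the random solution. Let $N=\lceil D\rceil$. For a small enough $r=r(d)\le d^{-1/2}$, the set $\{\omega\in\Sph:\omega_1\ge1/2\}$ contains $N$ disjoint caps of chordal radius $r/\kappa$. Each has area comparable to $1/D$. Let $e_1,\dots,e_N$ be their indicator functions, normalized in $L^2(\Sph)$. For a standard Gaussian vector $\gamma\in\R^{2N}$, put
\[
\Phi=\frac1{2\sqrt N}\sum_{i=1}^N(\gamma_{2i-1}+\ii\gamma_{2i})e_i,\qquad U=\re\cH\Phi .
\]

\begin{lemma}\label{lem:wave}
There are constants $C_0,C_1$ and $0<a\le1$, depending only on $d$, such that $\|\cH\varphi\|\le C_0\|\varphi\|_{L^2(\Sph)}$ for all $\varphi$, and such that for large $\kappa$, with probability at least $1/2$,
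\begin{equation}\label{eq:event}
U\in\cU,\qquad\|U\|\ge a,\qquad\sup_\Omega|U|\le C_1\sqrt{\log\kappa}.
\end{equation}
The linear map $\gamma\mapsto U\in L^2(\mu)$ has norm at most $C_0/(2\sqrt D)$.
\end{lemma}
\begin{proof}
Suppose that $\varphi$ is supported in a compact subset of $\{\omega_1>0\}$, and write $x=(x_1,x')$. Parametrizing the hemisphere by $(\omega_2,\dots,\omega_d)$ and applying Plancherel's theorem in $x'$ gives, for every $x_1$,
\begin{equation}\label{eq:planch}
\int_{\R^{d-1}}|\cH\varphi(x_1,x')|^2dx'=(2\pi)^{d-1}\int_\Sph\frac{|\varphi(\omega)|^2}{\omega_1}\,d\omega .
\end{equation}
Split $\Sph$ into $2d$ pieces, on each of which some $\pm\omega_i$ is at least $d^{-1/2}$. Applying \eqref{eq:planch} in the corresponding coordinate gives the constant $C_0$. The last claim follows because $\|\Phi\|_{L^2(\Sph)}=|\gamma|/(2\sqrt N)$.

For $x\in\Omega$, the phase $\kappa\omega\cdot x$ differs from its value at the center of a cap by at most $1$ on that cap. Hence $c\le|\cH e_i(x)|\le C$, and
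\[
\E U(x)^2=\frac1{4N}\sum_i|\cH e_i(x)|^2\in[c,C].
\]
So $\E\|U\|^2\ge c$, while $\operatorname{Var}\|U\|\le C/D$ by (F3). Thus $\|U\|\ge a$ with probability tending to one, for a suitable $a$. By the law of large numbers, $\|\Phi\|_{L^2(\Sph)}\le1$ with probability tending to one. In that case $U\in\cU$ and $|\nabla U|\le C\kappa\sqrt D$. A Gaussian tail bound and a union bound over a grid of spacing $1/(\kappa\sqrt D)$, which has at most $\kappa^C$ points, give the bound on the supremum.
\end{proof}

We fix $\varepsilon_0=a/4$. For a bounded measurable $V\ge0$ on $\Omega$, let $\lambda_1(V)\ge\lambda_2(V)\ge\cdots$ be the eigenvalues of the covariance of $\sqrt V\,U$ in the real space $L^2(\mu)$.

\begin{lemma}\label{lem:spec}
The following bounds hold.
\begin{enumerate}
\item[(i)] $\sum_{i\le b}\lambda_i(V)\le C(b/D)^{d/(d+1)}\|V\|_q$ for every integer $b\ge1$.
\item[(ii)] If $V(x)\le V_1(x_1)$, then $\lambda_1(V)\le CD^{-1}\int_{-1}^1V_1(x_1)\,dx_1$.
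\item[(iii)] $\sum_i\lambda_i(V)^2\le CD^{-1}\iint V(x)V(y)|x-y|^{1-d}\,d\mu(x)\,d\mu(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The nonzero $\lambda_i(V)$ are the nonzero eigenvalues of the quadratic form $\gamma\mapsto\int VU^2d\mu$ on $\R^{2N}$. This form is at most $\int V|\cH\Phi|^2d\mu$. Since $\Phi$ is supported in $\{\omega_1\ge1/2\}$, (ii) follows from \eqref{eq:planch}.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\cH^*V\cH$ on the complex space $L^2(\Sph)$. Viewing this space as a real one doubles every multiplicity, so the min-max principle gives
\[
\lambda_{2i}(V)\le\lambda_{2i-1}(V)\le\sigma_i/(4N).
\]
Extend $V$ by zero outside $\Omega$. The substitution $y=\kappa x$ shows that $\cH^*V\cH=2^{-d}\kappa^{-1}\mathcal E^*V(\cdot/\kappa)\mathcal E$. By (F1),
\[
\Big(\sum_i\sigma_i^{d+1}\Big)^{1/(d+1)}\le C\kappa^{-1+d/q}\|V\|_q=CD^{1/(d+1)}\|V\|_q .
\]
Dividing by $N$ and applying H\"older's inequality to the first $b$ terms proves (i).

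The operator $\cH\cH^*$ has kernel $K(x-y)=D\int_\Sph e^{\ii\kappa\omega\cdot(x-y)}d\omega$, and $|K(z)|^2\le CD|z|^{1-d}$ by (F2). Since $\sum_i\sigma_i^2=\iint V(x)V(y)|K(x-y)|^2d\mu\,d\mu$, dividing by $N^2$ proves (iii).
\end{proof}

\begin{lemma}\label{lem:finite}
Let $b\ge1$ be an integer and let $\cF\subset L^2(\mu)$ have at most $e^b$ elements. Put
\[
Z(V,\cF)=\max_{f\in\cF}\frac{|\langle\sqrt V\,U,f\rangle|}{\|f\|},
\]
with $0/0=0$. Then $\E Z(V,\cF)^2\le14\sum_{i\le b}\lambda_i(V)$.
\end{lemma}
\begin{proof}
Write $\sqrt V\,U=X+X'$, where $X$ is the projection onto the first $b$ eigenvectors of the covariance. Put $v=b^{-1}\sum_{i\le b}\lambda_i(V)$, which we may assume is positive. Then $\E\|X\|^2=bv$. Each $Y_f=\langle X',f\rangle/\|f\|$ is a centered Gaussian with variance at most $\lambda_{b+1}(V)\le v$, so $\E e^{Y_f^2/(4v)}\le\sqrt2$. Jensen's inequality gives
\[
\E\max_fY_f^2\le4v\log(\sqrt2\,e^b)\le6bv .
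\]
The claim follows from $Z^2\le2\|X\|^2+2\max_fY_f^2$.
\end{proof}

The next lemma reduces a trainable gate and shared network to fixed ones. Put $b_j=\lceil5\ell P_j\rceil\le6\ell P_j$ for $j\ge1$.

\begin{lemma}\label{lem:reduce}
There are $c_0$ and $\kappa_0$ such that, under the hypotheses of Theorem \ref{thm:lower}, there is a finite set $T\subset\prod_j\Theta_j$ with the following properties.
\begin{enumerate}
\item[(i)] All elements of $T$ have the same $\theta_0$, which is the $\theta_0$ of some element of $\Theta$.
\item[(ii)] For $j\ge1$, the component $\theta_j$ takes at most $e^{b_j}$ values on $T$.
\item[(iii)] Each $\theta^*\in T$ satisfies $\|u_{\theta^*}\|\le C_0+2$. Moreover, some $\theta\in\Theta$ satisfies $\sqrt{S(\theta^*)}\le\sqrt{S(\theta)}+1$ and $\sqrt{A(\theta^*)}\le\sqrt{A(\theta)}+1$.
\item[(iv)] $\E\max_{\theta\in T}\langle U,u_\theta\rangle\ge a^2/4$.
\end{enumerate}
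\end{lemma}
\begin{proof}
Remove from $\Theta$ all $\theta$ with $\|u_\theta\|>C_0+1$. What remains still resolves $\cU$. Let $\eta=(4\Lambda^3m^2\kappa^2)^{-1}$. Since $\lceil2\Lambda/\eta\rceil\le(\Lambda m\kappa)^5$, each box $[-\Lambda,\Lambda]^{P_j}$ splits into at most $e^{5\ell P_j}$ cells of side at most $\eta$. For $j\ge1$, choose a point of $\Theta_j$ in every cell that meets $\Theta_j$. For $j=0$, choose the $\theta_0$ of an element of $\Theta$ in every cell that contains one. For $\theta\in\Theta$, let $\theta^*$ consist of the points chosen in the cells of its components, and let $G_j^*,F_j^*$ be the corresponding functions.

For $\beta\in\{1/2,1\}$ and $y,y'\in[0,1]$ we have $|y^\beta-y'^\beta|^2\le|y-y'|$. Assumption \ref{ass} therefore gives
\[
\|G_j^\beta F_j-(G_j^*)^\beta F_j^*\|\le\Lambda(\Lambda\eta)^{1/2}+\Lambda\eta\le\frac1{m\kappa}.
\]
By the triangle inequality, $\|u_\theta-u_{\theta^*}\|\le1/\kappa$, and $\theta^*$ satisfies (iii). Group the points $\theta^*$ by their component $\theta_0^*$. This gives at most $e^{5\ell P_0}\le e^{5c_0D}$ sets $T$, each satisfying (i)--(iii).

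On the event \eqref{eq:event}, some $\theta\in\Theta$ has $\|U-u_\theta\|\le a/4$. If $\kappa\ge4/a$, then $\|U-u_{\theta^*}\|\le a/2$, and so
\[
\langle U,u_{\theta^*}\rangle\ge\|U\|\big(\|U\|-a/2\big)\ge a^2/2 .
\]
Hence, for one of the sets $T$, the variable $M_T=\max_{\theta\in T}\langle U,u_\theta\rangle$ satisfies $\Pr(M_T\ge a^2/2)\ge\frac12e^{-5c_0D}$. By (iii) and Lemma \ref{lem:wave}, $M_T$ is a $(C/\sqrt D)$-Lipschitz function of $\gamma$. If (iv) failed, (F3) would give $\Pr(M_T\ge a^2/2)\le e^{-c'D}$ with $c'=c'(d)>0$. This is a contradiction for $c_0=c'/10$ and $\kappa_0$ large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Put $B=\kappa/(s^2t)$ and $\delta=(\varepsilon/(\kappa m))^{C_2}$. Since $s,t\le2m$, $k_0\le Cm$ and $\varepsilon/(\kappa m)\le1/4$, a large $C_2=C_2(d)$ makes $k_0(st)^2\delta$ smaller than any prescribed constant multiple of $\varepsilon/\kappa^2$. Let $u=\re\cH\varphi$ with $\|\varphi\|_{L^2(\Sph)}\le1$, and let $\varphi_\tau$ be the restriction of $\varphi$ to the patch $\tau$.

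\emph{Step 1: the phase on a beam.} Parametrize the cube that projects to $\tau$ by an affine map $\xi(z)$, $z\in[-1,1]^{d-1}$, whose linear part is $1/s$ times an isometry. Put $\omega(z)=\xi(z)/(\xi(z)\cdot\xi(z))^{1/2}$, where the dot product is extended bilinearly to complex vectors. On the convex set
\[
\mathcal Z=\{z\in\mathbb C^{d-1}:|\re z|_\infty\le2,\ |\im z|_2\le1/2\}
\]
we have $\re(\xi\cdot\xi)\ge3/4$ and $|\xi|\le C$. So $\omega$ is analytic there with derivative at most $C/s$, and $|\omega(z)-\omega_\tau|\le C/s$. Because $\omega(z)\cdot\omega(z)=1$,
\[
|(\omega(z)-\omega_\tau)\cdot\omega_\tau|=\tfrac12|(\omega(z)-\omega_\tau)\cdot(\omega(z)-\omega_\tau)|\le C/s^2 .
\]
Let $x_0$ be the center of $Q_{\tau,n}$, and let $Q^+\subset\mathbb C^d$ be the set of points within sup-distance $1/\kappa$ of $Q_{\tau,n}$. The beam has half-width $1/(st)$ and half-length $1/t$, so
\begin{equation}\label{eq:phase}
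|\kappa(\omega(z)-\omega_\tau)\cdot(x-x_0)|\le C(B+1)\qquad\text{for }z\in\mathcal Z,\ x\in Q^+ .
\end{equation}

\emph{Step 2: interpolation in the direction.} For some $\rho=\rho(d)>1$, the set $\mathcal Z$ contains the product of $d-1$ Bernstein ellipses of parameter $\rho$. Let $z_\alpha$ be the $\nu^{d-1}$ tensor Chebyshev points and $L_\alpha$ their Lagrange polynomials. Apply (F4), one variable at a time, to $z\mapsto\exp(\ii\kappa(\omega(z)-\omega_\tau)\cdot(x-x_0))$. By \eqref{eq:phase}, the error is at most $C\nu^{d-2}e^{C(B+1)}\rho^{-\nu}$. Multiply by $e^{\ii\kappa\omega(z)\cdot x_0}e^{\ii\kappa\omega_\tau\cdot(x-x_0)}$, which has modulus at most $e^{\sqrt d}$ for real $z$. We obtain
\[
\Big|e^{\ii\kappa\omega(z)\cdot x}-e^{\ii\kappa\omega(z)\cdot x_0}\sum_\alpha L_\alpha(z)e^{\ii\kappa\omega(z_\alpha)\cdot(x-x_0)}\Big|\le e^{C(B+1)-c\nu}
\]
for $z\in[-1,1]^{d-1}$ and $x\in Q^+$. With $z(\omega)$ the inverse of the parametrization, define
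\[
W_{\tau,n}(x)=\sum_\alpha c_\alpha e^{\ii\kappa\omega(z_\alpha)\cdot(x-x_0)},\qquad
c_\alpha=\sqrt D\int_\tau e^{\ii\kappa\omega\cdot x_0}L_\alpha(z(\omega))\varphi(\omega)\,d\omega .
\]
Then $|c_\alpha|\le C\sqrt D\,\nu^{d-1}$, and $|\cH\varphi_\tau-W_{\tau,n}|\le C\sqrt D\,e^{C(B+1)-c\nu}$ on $Q^+$. By Cauchy's estimates, derivatives of order at most two cost a factor at most $2\kappa^2$. Taking $\nu=\lceil C(B+\log(\kappa m/\varepsilon))\rceil$ with $C$ large gives
\begin{equation}\label{eq:local}
\|\cH\varphi_\tau-W_{\tau,n}\|_{C^2(Q_{\tau,n})}\le\delta .
\end{equation}

\emph{Step 3: gating.} Set $F_{\tau,n}=k_0\re W_{\tau,n}$. This is a real combination of the $2\nu^{d-1}$ functions $\cos(\kappa\omega(z_\alpha)\cdot x)$ and $\sin(\kappa\omega(z_\alpha)\cdot x)$, which do not depend on $u$. The count \eqref{eq:upper} follows from
\[
B^{d-1}\le\frac{D}{\bar k^2(m/\bar k^2)^{(d-1)/d}}=\frac Dm\Big(\frac m{\bar k^2}\Big)^{1/d},\qquad\frac m{\bar k^2}=\max\Big\{1,\frac m{k^2}\Big\}.
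\]
On $\Omega$ we have $u-u_\theta=\sum_{\tau,n}\chi_{\tau,n}\re(\cH\varphi_\tau-W_{\tau,n})$. Each point lies in at most $3^dk_0$ beams, and $\|\chi_{\tau,n}\|_{C^2}\le C(st)^2$. By \eqref{eq:local},
\[
\|u-u_\theta\|_{C^2(\Omega)}\le Ck_0(st)^2\delta\le\varepsilon/\kappa^2 .
\]
By \eqref{eq:local} and Lemma \ref{lem:wave},
\[
A(\theta)=k_0\sum_{\tau,n}\int\chi_{\tau,n}(\re W_{\tau,n})^2d\mu
\le2k_0\sum_\tau\big(\|\cH\varphi_\tau\|^2+\delta^2\big)\le2k_0(C_0^2+k_0\delta^2)\le Ck_0 .
\]
Since $G_{\tau,n}\le1/k_0$, we also have $S(\theta)\le A(\theta)/k_0\le C$ and $k_{\rm eff}(\theta)\ge k_0\ge\bar k$.

If $k=1$, then $s=1$, and \eqref{eq:phase} holds equally on any cube of side $2/t$ with center $x_0$. Partition $\Omega$ into $t^d$ such cubes. On each cube, use the sum over the $2d$ patches of the real parts of the approximations in Step 2. This proves the statement about hard partitions.

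\emph{Step 4: tanh sub-nets.} It suffices to approximate $\cos\psi$ for complex $\psi$ with $|\psi|\le R:=\kappa\sqrt d+\pi+1$ and $|\im\psi|\le1$. For $0<\eta\le1/10$, the two-neuron network
\[
\mathrm{sq}(y)=\frac{\tanh(1+\eta y)+\tanh(1-\eta y)-2\tanh1}{\eta^2\tanh''(1)}
\]
is analytic for complex $|y|\le3$ and satisfies $|\mathrm{sq}(y)-y^2|\le C\eta^2$ there. Take $L$ with $2^L\ge R$, and put
\[
y_0=1-\tfrac12\mathrm{sq}(2^{-L}\psi),\qquad y_{i+1}=2\,\mathrm{sq}(y_i)-1,\qquad r_i=|y_i-\cos(2^{i-L}\psi)| .
\]
Then $r_0\le R^416^{-L}+C\eta^2$. For $i\le L$ we have $|\cos(2^{i-L}\psi)|<2$, so $r_{i+1}\le10r_i+C\eta^2$ as long as $r_i\le1$. By induction, $r_i\le R^4(5/8)^L+C10^L\eta^2$ for all $i\le L$, provided the right side is at most $1$.

This error is below any fixed power of $\varepsilon/(\kappa m)$ for suitable $L\le C\log(\kappa m/\varepsilon)$ and $\eta\ge(\varepsilon/(\kappa m))^C$. Cauchy's estimates give the same conclusion for the first two derivatives. Replacing each sinusoid by this network of width two therefore changes each $\re W_{\tau,n}$ by at most $\delta$ in $C^2(\Omega)$. Step 3 then applies with $2\delta$ in place of $\delta$.
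\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $T$ be given by Lemma \ref{lem:reduce}. On $T$ the gate and the shared network are fixed, and the gate satisfies whatever is assumed of the gates in $\Theta$.

(a) Apply Lemma \ref{lem:finite} with $V=1$, $\cF=\{u_\theta:\theta\in T\}$ and $b=\sum_jb_j$. By Lemma \ref{lem:spec}(ii), $\lambda_1(1)\le C/D$. Hence
\[
a^2/4\le(C_0+2)\,\E Z(1,\cF)\le C(b/D)^{1/2},
\]
which proves (a).

(b), (c) We write $G_jF_j=\sqrt{V_j}\,f_j$ in one of two ways:
\begin{equation}\label{eq:choice}
V_j=\mathbf 1_{\Omega_j},\quad f_j=G_jF_j,\quad M=S;\qquad\text{or}\qquad V_j=G_j,\quad f_j=\sqrt{G_j}\,F_j,\quad M=A .
\end{equation}
Use the first for (b) and the second for (c). As $\theta$ ranges over $T$, the weight $V_j$ is fixed and $f_j$ ranges over a set $\cF_j$ with at most $e^{b_j}$ elements. Also $\sum_j\|f_j\|^2\le(\sqrt M+1)^2\le4M$. By the Cauchy--Schwarz inequality,
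\[
\langle U,u_\theta\rangle=\sum_j\langle\sqrt{V_j}\,U,f_j\rangle\le2\sqrt M\Big(\sum_jZ(V_j,\cF_j)^2\Big)^{1/2}\qquad(\theta\in T).
\]
Lemma \ref{lem:reduce}(iv), Jensen's inequality and Lemma \ref{lem:finite} now give
\begin{equation}\label{eq:master}
c\le M\sum_{j=1}^m\sum_{i\le b_j}\lambda_i(V_j).
\end{equation}
Apply Lemma \ref{lem:spec}(i), and then H\"older's inequality in $j$ with exponents $(d+1)/(d-1)$ and $q$. With $R=\sum_j\int V_j^q\,d\mu$, we obtain
\[
c\le M\sum_j(b_j/D)^{d/(d+1)}\|V_j\|_q\le M\,(6\ell\cP/D)^{d/(d+1)}R^{2/(d+1)} .
\]
That is, $\ell\cP\ge cD(M^{d+1}R^2)^{-1/d}$. In case (b) we have $R\le k$, and in case (c) we have $R\le k^{-(d-1)/2}$. The bound on $mP$ follows from $\cP\le m^{(d-1)/d}P$.

(d) We may remove all $\theta$ with $\|u_\theta\|>C_0+1$. For a hard gate, the remaining ones have $k(\theta)=1$ and $S(\theta)=\|u_\theta\|^2\le(C_0+1)^2$. Now apply (b).
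\end{proof}

\subsection{Proof of Theorem \ref{thm:shape}}
\begin{proof}
The derivation of \eqref{eq:master} used no hypothesis on the overlap. It implies
\[
c\le M\,\ell P\sum_j\lambda_1(V_j).
\]
For (a), take the second choice in \eqref{eq:choice}. Lemma \ref{lem:spec}(ii) gives $\sum_j\lambda_1(G_j)\le CD^{-1}\sum_j\int_{-1}^1G_j\,dx_1=2C/D$. For (b), take the first choice. Since $\mathbf 1_{\Omega_j}(x)\le\mathbf 1_{I_j}(x_1)$, the same lemma gives $\sum_j\lambda_1(V_j)\le Cw/D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}
\begin{proof}
Let $T$ be given by Lemma \ref{lem:reduce}, so that the sets $\Omega_j$ are fixed. Put $p=(k^2/m)^{1/(dk+1)}\le1$. Call an index $j$ \emph{small} if $\mu(\Omega_j)\le k/(pm)$. Since $\sum_j\mu(\Omega_j)\le k$, at most $pm$ indices are not small. Let $J$ contain all of those, and let it contain each small index with probability $p$, independently of the other indices and of $U$. Then $\E_J|J|\le2pm$.

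Let $n(x)\le k$ be the number of small $j$ with $x\in\Omega_j$. Define $V_J(x)=p^{-n(x)}$ if $J$ contains every $j$ with $x\in\Omega_j$, and $V_J(x)=0$ otherwise. Then $\E_JV_J(x)=1$. Furthermore, $\E_JV_J(x)V_J(y)=p^{-n(x,y)}$, where $n(x,y)$ counts the small $j$ with $x,y\in\Omega_j$. Let $\mathcal N(x)$ be the union of the sets $\Omega_j$ with $j$ small and $x\in\Omega_j$. Then
\[
\E_JV_J(x)V_J(y)\le1+p^{-k}\mathbf 1_{\mathcal N(x)}(y),\qquad\mu(\mathcal N(x))\le\frac{k^2}{pm}=p^{dk}.
\]
For every measurable $\mathcal N\subset\Omega$, comparison with the ball of equal volume centered at $x$ gives $\int_{\mathcal N}|x-y|^{1-d}d\mu(y)\le C\mu(\mathcal N)^{1/d}$. By Lemma \ref{lem:spec}(iii),
\begin{equation}\label{eq:hs}
\E_J\sum_i\lambda_i(V_J)^2\le\frac CD\big(1+p^{-k}p^k\big)=\frac{2C}D .
\end{equation}

On $T$, the function $\sqrt{V_J}\,u_\theta$ depends only on the components $\theta_j$ with $j\in J$. So $\cF_J=\{\sqrt{V_J}\,u_\theta:\theta\in T\}$ has at most $e^{b_J}$ elements, where $b_J=\sum_{j\in J}b_j$ and $\E_Jb_J\le12\,\ell pmP$. Put $Z_J=Z(V_J,\cF_J)$. If $J$ is empty, then $V_J=0$ and $Z_J=0$. For every $\theta\in T$,
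\[
\langle U,u_\theta\rangle=\E_J\langle\sqrt{V_J}\,U,\sqrt{V_J}\,u_\theta\rangle
\le(\E_JZ_J^2)^{1/2}\big(\E_J\|\sqrt{V_J}\,u_\theta\|^2\big)^{1/2}=(\E_JZ_J^2)^{1/2}\,\|u_\theta\| .
\]
Take the maximum over $T$ and the expectation over $U$. By Lemma \ref{lem:reduce}, Lemma \ref{lem:finite}, the Cauchy--Schwarz inequality and \eqref{eq:hs},
\[
c\le\E_J\E_UZ_J^2\le14\,\E_J\Big[b_J^{1/2}\Big(\sum_i\lambda_i(V_J)^2\Big)^{1/2}\Big]\le C\Big(\frac{\ell pmP}{D}\Big)^{1/2}.
\]
Hence $mP\ge cD/(\ell p)$, as claimed.
\end{proof}

\end{document}
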